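# What a Robust and Adaptive Planner Learns When It Replans

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-sensitive Bayes-adaptive planner such as RAMCP maximizes a coherent risk metric, taken over models, of the expected return in each model. Its guarantee concerns a single call. We determine what happens when the planner is called repeatedly on the current posterior.

In a bandit with finitely many models, an agent that replans with $\mathrm{CVaR}_\alpha$ attains the optimal reward rate with probability at least $\alpha$, asymptotically. Judged by its own criterion, it secures the CVaR of that rate at level $\alpha^2$, where a committed plan secures level $\alpha$. Both bounds are sharp.

In communicating MDPs, replanning can fail completely. For every metric we consider other than the expectation, there is a problem with nine deterministic models in which the agent walks back and forth forever and earns nothing. Following each plan for $L$ steps restores the bandit guarantees as $L\to\infty$. Together, these results characterize the metrics and replanning schedules that give sublinear regret.

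## 1 Introduction

A physician treating a new patient, or a robot working with a new partner, has one episode in which to identify the system and act on it. Bayes-adaptive planning does this optimally when the prior over models is right. To protect against a wrong prior, Sharma, Harrison, Tsao and Pavone (2019) replace the prior expectation by a coherent risk metric. They optimize the resulting objective with an online tree search called RAMCP.

An online planner is normally used in a loop: the agent plans, takes the first action, updates its belief, and plans again. With the expectation as objective and a full lookahead, this loop carries out an optimal plan. With a risk metric it need not, because each call faces a new adversary who may distort the belief afresh. The optimality of each plan therefore says little about the agent. One might expect a distortion by $1/\alpha$ per call to compound over a long episode until no guarantee remains.

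We ask whether such an agent learns. We restrict attention to problems in which mistakes can be undone, so that a risk-neutral agent learns and any failure is due to the risk metric.

**Contributions.** We give three results.

1. We associate with each risk metric a level $\alpha$, which for CVaR is the usual quantile. A replanning agent reaches the optimal reward rate with probability at least $\alpha-o(1)$, however often it calls the planner. This holds in bandits, and in communicating MDPs when each plan is followed for a growing number of steps (Theorem 1).
2. Every finitely supported distribution of positive rates allowed by that theorem occurs in some bandit (Theorem 3). In the worst case, replanning exactly squares the CVaR level.
3. With more than one state, any fixed replanning period can stall the agent forever, however mild its risk aversion (Theorem 4). The cause is the feature that distinguishes the RAMCP objective: the expectation over trajectories is taken inside the risk metric.

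Corollary 5 combines these results into a necessary and sufficient condition for sublinear regret.

## 2 Background

There are finite sets of states $\mathcal S$, actions $\mathcal A$, outcomes $\mathcal O$ and models $\Theta$. Playing $a$ in $s$ under model $\theta$ produces an observed outcome $o\sim P_\theta(\cdot\mid s,a)$. Known functions of $(s,a,o)$ give the next state and a reward in $[0,1]$. The setting of Sharma et al. is the case where the outcome is the next state. A *bandit* is a problem with one state, and its arms may be arbitrarily correlated under the prior.

Policies may be randomized and history dependent. Let $v_n^\pi(s)\in\mathbb R^\Theta$ list the expected $n$-step returns of $\pi$ from $s$ in the different models. The Bayes value of a belief $b$ is
$$V_n(b,s)=\max_\pi\,\langle b,v_n^\pi(s)\rangle .$$

**Risk Metrics.** For a reward $Z$, the mean of the worst $\alpha$-fraction of outcomes is
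$$\mathrm{CVaR}_\alpha(Z)=\max_x\{x-\mathbb E(x-Z)_+/\alpha\}\tag{1}$$
(Rockafellar and Uryasev 2000). Throughout the paper, a *risk metric* is a functional $\rho$ on finitely valued random variables with three properties:

- It depends only on the law of its argument.
- It is coherent: monotone, translation equivariant, positively homogeneous and superadditive.
- It satisfies $\rho\ge\mathrm{CVaR}_\kappa$ for some $\kappa\in(0,1]$.

This class includes the expectation, CVaR, mean absolute semideviation, and spectral metrics with bounded spectrum. It excludes the pure worst case.

Write $\rho_p(v)$ for the metric of $v(\theta)$ when $\theta\sim p$. By the representation theorem of Artzner et al. (1999),
$$\rho_p(v)=\min_{b\in\mathcal B(p)}\langle b,v\rangle$$
for a unique compact convex set of beliefs $\mathcal B(p)$, called the risk envelope. The third property says that $b\le p/\kappa$ on $\mathcal B(p)$. Hence
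$$\rho(U-Z)\ge\rho(U)-\mathbb E Z/\kappa\qquad\text{whenever }Z\ge0.\tag{2}$$

**Recoverable Problems.** A problem is *recoverable* with constant $D$ if each state can be reached in expected time at most $D$ by one policy that works from every start and in every model. Bandits have $D=0$. If every model is communicating, the uniformly random policy shows that some finite $D$ exists. In a recoverable problem each model has an optimal long-run reward rate $g_\theta$, independent of the start state (Lemma 6).

## 3 Problem Statement

A model $\theta$ is drawn from the prior $p$, and the agent acts for $T$ steps. It has a lookahead $H$ and a replanning period $L$, with $2L\le H\le T$.

At each time $t=0,L,2L,\dots$, the agent computes the posterior $p_t$ from its history $h_t$. It then asks a planner to solve the RAMCP problem
$$\max_\pi\ \rho_{p_t}\big(v^\pi_{n_t}(s_t)\big),\qquad n_t=\min\{H,T-t\},\tag{3}$$
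and follows the returned plan until the next call. We call this the *online agent* and write $J$ for its total reward. The usual protocol has $L=1$.

The planner may be randomized, and its outputs are included in the history. We assume only that the expected suboptimality of each plan in (3), given the past, is at most $\epsilon_0$. Planning is *exact* if $\epsilon_0=0$. Our results therefore do not depend on how the search is implemented or how it breaks ties.

Our goal is to compare $J/T$ with $g_\theta$. The *regret* is $\mathbb E[Tg_\theta-J]$.

## 4 Approach

### 4.1 The Level of a Risk Metric

Let $\varphi(u)$ be the value of $\rho$ on a reward that equals $1$ with probability $u$ and $0$ otherwise. The function $\varphi$ is nondecreasing, and it is continuous by (2). Define the *level* of $\rho$ as
$$\alpha(\rho)=1-\max\{u:\varphi(u)=0\}\in[\kappa,1].$$
This is the smallest probability of an event on which the adversary can place all of its mass.

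The level of $\mathrm{CVaR}_\alpha$ is $\alpha$. Mean absolute semideviation has level $1$, as does $\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha$ for every $\lambda>0$.

### 4.2 The First Block of an Optimal Plan

A solution of (3) is Bayes-optimal for a least favorable belief. That belief changes from call to call, and only the first $L$ steps of each plan are executed. A regret bound for the whole plan is thus insufficient, since every plan might put its poor steps first.

We show by an exchange argument that the first block of a plan has one of two properties. Either it distinguishes between models that are still plausible, or it earns nearly
$$X_t=\rho_{p_t}(g)$$
per step in each of them. The first case is rare. In the second, $X_t$ is nearly a lower bound on $g_\theta$ for every plausible model. A risk metric equals the minimum of a random variable only if that minimum has probability at least $\alpha(\rho)$. The agent can therefore settle on a reward rate only when it is $\alpha(\rho)$-confident that no better rate exists.

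## 5 Online Guarantees

The error in this argument involves two quantities. The first bounds the number of informative blocks. Let $\Delta$ be the smallest nonzero value of $|P_i(o\mid s,a)-P_j(o\mid s,a)|$, or $1$ if there is none. Put $\ell=\log(2|\mathcal S||\mathcal A||\mathcal O|T^3)$ and
$$I(T)=|\mathcal S||\mathcal A|\ell+\min\Big\{|\mathcal O|\sqrt{|\mathcal S||\mathcal A|T\ell},\ |\mathcal S||\mathcal A|\ell/\Delta^2\Big\}.$$

The second bounds the regret of a Bayes-optimal plan. Let $\Gamma$ be the least nonnegative number such that
$$V_n(b,s)\ge n\langle b,g\rangle-\Gamma\qquad\text{for all }b,\ s\text{ and }n\le H.$$
Lemma 8 shows that $\Gamma=O\big(I(H)+\sqrt{DH\,I(H)}\big)$. Set
$$\eta=\frac{D+\epsilon_0}{L}+(\Gamma+L)\Big(\frac1H+\frac{I(T)}T\Big).$$

On a fixed recoverable problem, $\eta\to0$ whenever
$$\frac{D+\epsilon_0}{L}\to0,\qquad \frac LH\to0,\qquad\frac{L\log T}{T}\to0.\tag{4}$$
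In a bandit, this includes exact replanning at every step with any lookahead $H\to\infty$.

The bound does not involve the number of models or the prior. Consider, for example, bandits with fixed $\mathcal A$ and $\mathcal O$, exact planning and $L=1$. If $H\to\infty$ and $H=o(T/\log^2T)$, then $\eta\to0$ uniformly over all model sets and priors.

Below, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

**Theorem 1 (Learning under Replanning).** *Fix a risk metric $\rho$ of level $\alpha$. Consider a sequence of recoverable problems and online agents along which $\eta\to0$. There are random variables $Y\in[0,1]$, each determined by the agent's history, such that*
$$\mathbb E(Y-J/T)_+\ +\ \mathbb E(Y-g_\theta)_+\le C\sqrt\eta,\tag{5}$$
*and, for every $\epsilon>0$,*
$$\mathbb E\big(\alpha-\mathbb P(g_\theta\le Y+\epsilon\mid Y)\big)_+\to0.\tag{6}$$
*If in addition there is $\lambda>0$ with $\rho(Z)\ge\lambda\mathbb EZ$ for all $Z\ge0$, then the regret is at most $C\eta T/\lambda$.*

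In words, the agent secures a rate $Y$. Conditionally on that rate, it is optimal with probability at least $\alpha$.

**Corollary 2.** *Under the same hypotheses, for every $\epsilon>0$ and $\beta\in(0,1]$,*
$$\mathbb P(J/T\ge g_\theta-\epsilon)\ge\alpha-o(1),\tag{7}$$
$$\mathrm{CVaR}_\beta\big(\mathbb E[J\mid\theta]/T\big)\ge\mathrm{CVaR}_{\alpha\beta}(g_\theta)-o(1).\tag{8}$$

Both results are proved in Appendix A.

Inequality (8) is a guarantee against an incorrect prior. It bounds the expected reward under every distribution of models that is at most $p/\beta$. For $\rho=\mathrm{CVaR}_\alpha$ and $\beta=\alpha$, the left side is the agent's own objective and the guarantee is $\mathrm{CVaR}_{\alpha^2}(g_\theta)$. By comparison, on a fixed problem a plan followed to the end attains $\mathrm{CVaR}_\alpha(g_\theta)+o(1)$ per step, by the minimax theorem and Lemmas 6 and 8.

The last part of Theorem 1 applies to $\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha$. With exact planning and $H=T$, the regret is $O(\log^2T)$ on a fixed bandit when $L=1$. It is $O(\sqrt T\log^{3/2}T)$ on a fixed recoverable problem when $L=\lceil\sqrt T\rceil$.

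## 6 Examples

We solve two families of problems exactly. The first shows that the conclusions of Theorem 1 are sharp. The second shows that the term $D/L$ cannot be removed. The proofs are in Appendix B.

### 6.1 Multi-armed Bandit

**Theorem 3 (Sharpness).** *Let $(Y,G)$ have a finitely supported law with $0<Y\le G\le1$ and $\mathbb P(G=Y\mid Y)\ge\alpha(\rho)$. There is a bandit with deterministic models in which $Y$ and $G$ are functions of $\theta$ with this joint law, $g_\theta=G$, and the exact online agent with $L=1$ earns $J=TY$ almost surely. If $Y$ is constant, this holds for every $L$, with two arms.*

Fix $y\in(0,1)$ and write $\alpha=\alpha(\rho)$. First take $Y=y$, and let $G=y$ with probability $\alpha$ and $G=1$ otherwise. The agent then plays the best arm with probability exactly $\alpha$, so (7) is sharp.

Next, use that law with probability $\beta$, and otherwise let $Y=G=1$. The left side of (8) is then $y$. On the other hand, $\mathrm{CVaR}_\gamma(G)>y$ for every $\gamma>\alpha\beta$, so the level $\alpha\beta$ cannot be raised.

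When $\rho=\mathrm{CVaR}_\alpha$ and $\beta=\alpha$, the online agent scores $y$ per step by its own criterion, and $y$ may be arbitrarily small. A committed plan asymptotically scores $1-\alpha+\alpha y$. By (8), so does the risk-neutral agent.

### 6.2 Six Doors

There are three left rooms, three right rooms and a goal. From each room, a one-way corridor of $L$ steps leads to each room on the other side. Each room also has a door, and every door leads to the goal. A *fast* door takes one step. A *slow* door takes $1+K$ steps, passing through a common chain of $K$ waiting states.

At the goal, the agent may stay and earn $1$, or return to the first left room. Every step other than staying at the goal earns $0$.

The model $\theta=(i,j)\in\{1,2,3\}^2$ specifies the one fast door on the left and the one fast door on the right. The prior is uniform, and the agent starts in a room. All nine models are deterministic and communicating, with $g_\theta=1$. Opening the nearest door earns at least $T-K-1$ in every model.

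**Theorem 4 (Stalling).** *For every risk metric other than the expectation, there is an integer $k\ge4$ with the following property. Let $L\ge1$, $K=kL$ and $n_0=(k+2)L+1$. Suppose planning is exact and $H\ge n_0$.*

*(a) In the six-door problem, $J\le n_0$ almost surely, for every $T$.*

*(b) In a variant with $D=1$, the regret is at least $T/n_0-1$.*

*For $\mathrm{CVaR}_\alpha$ with $\alpha\le2/3$, one may take $k=4$.*

Choosing uniformly among the three doors on one side gives the same expected return in every model, so it removes all risk. The doors on the agent's own side are on average $4L/3$ steps away, and those on the other side are $L$ steps away. The agent therefore crosses. On arrival it replans, and the same reasoning sends it back. A more accurate planner only tightens the trap: the proof bounds the chance of opening a door at each such call by $3\epsilon_0/L$.

This failure is specific to taking the risk over models only. Suppose CVaR were applied to the realized return, with exact planning and $H=T$. By (1), $\mathrm{CVaR}_\alpha(Z)\le\mathbb E\,\mathrm{CVaR}_\alpha(Z\mid h)$. The reward collected plus the planner's current value would then be a submartingale, which gives $\mathbb EJ\ge T-K-1$.

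### 6.3 When Replanning Learns

**Corollary 5.** *Let planning be exact, with $H=T$ and a period $L=L(T)=o(T/\log T)$.*

*(a) The regret is $o(T)$ on every bandit if and only if $\alpha(\rho)=1$.*

*(b) The regret is $o(T)$ on every recoverable problem if and only if either $\rho$ is the expectation, or $\alpha(\rho)=1$ and $L(T)\to\infty$.*

*Proof.* If $\rho$ is the expectation, Bellman's principle makes the online agent Bayes-optimal, so its regret is at most $\Gamma=o(T)$. The other sufficiency claims follow from (4) and (7).

If $\alpha(\rho)<1$, the two-armed bandit of Theorem 3 gives linear regret for every schedule. If $\rho$ is not the expectation and $L(T)\not\to\infty$, then $L(T)$ is constant along a subsequence, and Theorem 4(a) applies along it. ∎

## 7 Related Work

The objective (3) is due to Sharma et al. (2019), who study the convergence of one call to the planner. Rigter, Lacerda and Hawes (2021) apply CVaR to the realized return instead. Lin, Ren and Zhou (2022) obtain time consistency by nesting posterior risk metrics. Wang and Zhou (2025) prove sublinear regret for a procedure based on the nested objective, with exploration supplied by posterior sampling. Han and Zhu (2026) formulate a fixed-point condition for a receding-horizon CVaR controller and note that it is not a convergence theorem. We know of no earlier long-run guarantee for repeatedly solving (3).

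The time inconsistency of static risk metrics is well known (Boda and Filar 2006), and our agent is naive in the sense of Strotz (1955). Hedging ambiguity by randomization goes back to Raiffa (1961). Its conflict with dynamic consistency is studied by Eichberger, Grant and Kelsey (2016), and a related difficulty arises in re-solving subgames (Burch, Johanson and Bowling 2014). Theorem 4 shows that this conflict can persist forever. Endless procrastination is known for present-biased agents (O'Donoghue and Rabin 2001), but our agent does not discount.

Discounted Bayesian agents may stop learning (Rothschild 1974). Risk-neutral Bayesian agents with growing horizons are asymptotically optimal whenever the model class permits it (Hutter 2002), which is the case $\rho=\mathbb E$ above.

The closest work on ambiguity is by Battigalli, Francetich, Lanzani and Marinacci (2019). They study convergence of a sophisticated ambiguity-averse agent to self-confirming actions, and argue that ambiguity aversion stifles experimentation. Auster, Che and Mierendorff (2024) analyze a sophisticated maxmin agent in a stopping problem. Banihashem et al. (2023) bound the failure probability of myopic bandit agents, including pessimistic ones. Theorems 1 and 3 give a sharp probability of learning, for an agent with unbounded patience and an arbitrary finite set of models.

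Our proof follows the explore-or-exploit pattern of Kearns and Singh (2002). The confidence sets, doubling count and optimism in Lemmas 7 and 8 are adapted from Jaksch, Ortner and Auer (2010). Lemma 10 is an elementary instance of "collapse to the mean" (Bellini et al. 2021).

## 8 Discussion & Conclusions

When the RAMCP objective is optimized online, the CVaR quantile acts as the confidence at which the agent may stop looking for something better. The loss from replanning in bandits does not compound: in the worst case the level is squared once. In MDPs, replanning can also undo the randomization on which each plan relies.

Two changes remove both failures in recoverable problems. One is to give the expectation some positive weight in the metric, and the other is to follow each plan for a growing number of steps. Neither requires changing the tree search.

Several questions remain. Our assumption $\rho\ge\mathrm{CVaR}_\kappa$ excludes relative-entropy envelopes. For full lookahead $H=T$, our bound needs the separation $\Delta$, and we do not know whether this is necessary. We also do not know the smallest number of models that can cause a stall.

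## References

Artzner, P.; Delbaen, F.; Eber, J.-M.; and Heath, D. 1999. Coherent measures of risk. *Mathematical Finance*.

Auster, S.; Che, Y.-K.; and Mierendorff, K. 2024. Prolonged learning and hasty stopping: the Wald problem with ambiguity. *American Economic Review*.

Banihashem, K.; Hajiaghayi, M.; Shin, S.; and Slivkins, A. 2023. Bandit social learning under myopic behavior. *Neural Information Processing Systems*.

Battigalli, P.; Francetich, A.; Lanzani, G.; and Marinacci, M. 2019. Learning and self-confirming long-run biases. *Journal of Economic Theory* 183:740–785.

Bellini, F.; Koch-Medina, P.; Munari, C.; and Svindland, G. 2021. Law-invariant functionals that collapse to the mean. *Insurance: Mathematics and Economics*.

Boda, K., and Filar, J. A. 2006. Time consistent dynamic risk measures. *Mathematical Methods of Operations Research*.

Burch, N.; Johanson, M.; and Bowling, M. 2014. Solving imperfect information games using decomposition. *AAAI Conference on Artificial Intelligence*.

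Eichberger, J.; Grant, S.; and Kelsey, D. 2016. Randomization and dynamic consistency. *Economic Theory*.

Han, Z., and Zhu, Q. 2026. RCSP: Risk-sensitive conjectural scenario planning for safe dynamic robot navigation. arXiv:2605.26348.

Hutter, M. 2002. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. *Conference on Learning Theory*.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning*.

Lin, Y.; Ren, Y.; and Zhou, E. 2022. Bayesian risk Markov decision processes. *Neural Information Processing Systems*.

O'Donoghue, T., and Rabin, M. 2001. Choice and procrastination. *Quarterly Journal of Economics*.

Raiffa, H. 1961. Risk, ambiguity, and the Savage axioms: comment. *Quarterly Journal of Economics*.

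Rigter, M.; Lacerda, B.; and Hawes, N. 2021. Risk-averse Bayes-adaptive reinforcement learning. *Neural Information Processing Systems*.

Rockafellar, R. T., and Uryasev, S. 2000. Optimization of conditional value-at-risk. *Journal of Risk*.

Rothschild, M. 1974. A two-armed bandit theory of market pricing. *Journal of Economic Theory*.

Sharma, A.; Harrison, J.; Tsao, M.; and Pavone, M. 2019. Robust and adaptive planning under model uncertainty. arXiv:1901.02577.

Strotz, R. H. 1955. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*.

Wang, Y., and Zhou, E. 2025. Online Bayesian risk-averse reinforcement learning. arXiv:2509.14077.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

By Kuhn's theorem, a policy may be viewed either as randomizing at each history or as a mixture of deterministic policies. The value vectors therefore form a polytope. For each $q$, $n$ and $s$, the minimax theorem gives a *least favorable belief* $b\in\mathcal B(q)$ with
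$$V_n(b,s)=\max_\pi\rho_q(v_n^\pi(s)).$$
If $\pi$ is within $\epsilon'$ of this maximum, then
$$\langle b,v_n^\pi(s)\rangle\ge\rho_q(v_n^\pi(s))\ge V_n(b,s)-\epsilon'.\tag{9}$$
Write $e_i$ for the point mass on model $i$.

**Lemma 6.** *For every belief $b$ and all states $s,s'$, we have $V_n(b,s')\le V_n(b,s)+D$. For each model $i$ there is $g_i\in[0,1]$ with $|V_n(e_i,s)-ng_i|\le D$ for all $n$ and $s$.*

*Proof.* From $s$, travel to $s'$ and then run an optimal $n$-step policy for $(b,s')$, ignoring what was seen on the way. If the travel takes $\tau$ steps, the deadline cuts off at most $\tau$ of that policy's rewards. Since $\mathbb E\tau\le D$ in every model, the first claim follows.

The sequence $\min_sV_n(e_i,s)$ is superadditive, and $\max_sV_n(e_i,s)$ is subadditive. They differ by at most $D$. By Fekete's lemma they have a common growth rate $g_i$, and $ng_i$ lies between them. ∎

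### A.2 Counting Informative Blocks

Fix a start state and a policy $\sigma$ for a block of $L$ steps. Let $P_i(z)$ be the probability, in model $i$, that the block's sequence of actions and outcomes is $z$. For a nonempty set $\Lambda$ of models, define
$$Q(z)=\min_{i\in\Lambda}P_i(z),\qquad \delta(\sigma,\Lambda)=1-\sum_zQ(z).$$
Put $\delta(\sigma,\emptyset)=0$. Any two of the laws $P_i$ with $i\in\Lambda$ are within total variation distance $\delta$. The expected block rewards $r_i$ therefore satisfy
$$|r_i-r_j|\le L\,\delta(\sigma,\Lambda)\qquad(i,j\in\Lambda).\tag{10}$$

Let $N_t(s,a)$ count the visits to $(s,a)$ before time $t$. Let $\Lambda_t$ be the set of models whose outcome probabilities, at every visited pair, are all within $\sqrt{\ell/N_t(s,a)}$ of the empirical frequencies.

**Lemma 7.** *Consider any agent that chooses a block policy $\sigma_t$ at each multiple $t$ of $L$ with $t+L\le T$. In every true model $\theta$,*
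$$\mathbb P(\theta\notin\Lambda_t\text{ for some }t)\le T^{-2},\qquad \mathbb E\sum_t\delta(\sigma_t,\Lambda_t)\le C\,I(T).$$

*Proof.* Apply Hoeffding's inequality to the first $N$ outcomes at each pair. A union bound over $(s,a,o)$ and $N\le T$ gives failure probability at most $2|\mathcal S||\mathcal A||\mathcal O|Te^{-2\ell}\le T^{-2}$. Blocks with $\theta\notin\Lambda_t$ thus contribute at most $1$ to the expected sum.

Now condition on a history with $\theta\in\Lambda_t$. Define
$$\mu(o\mid s,a)=\min_{i\in\Lambda_t}P_i(o\mid s,a),\qquad w_t(s,a)=1-\sum_o\mu(o\mid s,a).$$
Two models in $\Lambda_t$ differ by at most $2\sqrt{\ell/N_t(s,a)}$ in each outcome probability at a visited pair $(s,a)$. Hence $w_t(s,a)\le2|\mathcal O|\sqrt{\ell/N_t(s,a)}$. Moreover, $w_t(s,a)=0$ if $N_t(s,a)>4\ell/\Delta^2$.

Using independent coins, mark each step $(s,a,o)$ of the block with probability $1-\mu(o\mid s,a)/P_\theta(o\mid s,a)$. Before its outcome is drawn, a step has conditional probability $w_t(s,a)$ of being marked. The probability that the block equals $z$ and has no mark is at most $Q(z)$, because a product of minima is at most the minimum of the products. So $\delta(\sigma_t,\Lambda_t)$ is at most the probability that some step is marked.

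Call a step *doubling* if it is the $j$-th visit of the episode to $(s,a)$ and $j>2N_t(s,a)$. This is known before the outcome is drawn. Therefore
$$\delta(\sigma_t,\Lambda_t)\le\mathbb E\Big[\mathbf 1\{\text{the block has a doubling step}\}+\sum_{\text{non-doubling steps}}w_t(s,a)\ \Big|\ h_t,\theta\Big].$$

A block with a doubling step at a pair raises that pair's count from $N$ to at least $2N+1$. So there are at most $|\mathcal S||\mathcal A|\log_2(T+1)$ such blocks.

A non-doubling $j$-th visit has $N_t(s,a)\ge j/2$. It contributes at most $\min\{1,2|\mathcal O|\sqrt{2\ell/j}\}$, and it contributes nothing if $j>8\ell/\Delta^2$. Sum over $j$ and over pairs, using the Cauchy–Schwarz inequality for the first bound. The total is at most
$$\min\Big\{6|\mathcal O|\sqrt{|\mathcal S||\mathcal A|T\ell},\ 8|\mathcal S||\mathcal A|\ell/\Delta^2\Big\}.\qquad∎$$

**Lemma 8.** $\Gamma\le C\big(I(H)+\sqrt{DH\,I(H)}\big)$.

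*Proof.* Fix $n\le H$. Apply Lemma 7 with episode length $n$ and block length $L'=1+\lfloor\sqrt{Dn/I(n)}\rfloor$. In each block, play an optimal $L'$-step policy for a model in $\Lambda_t$ with the largest $g_i$, or any policy if $\Lambda_t$ is empty.

If $\theta\in\Lambda_t$, Lemma 6 and (10) show that the expected block reward is at least $L'g_\theta-D-L'\delta(\sigma_t,\Lambda_t)$. Allow also for an incomplete last block and for the event $\theta\notin\Lambda_t$. In every model, the expected return then falls short of $ng_\theta$ by at most
$$Dn/L'+CL'I(n)+L'+1\le C\big(I(n)+\sqrt{Dn\,I(n)}\big).$$
The right side increases with $n$. ∎

### A.3 The First Block of a Plan

**Lemma 9.** *Let $2L\le n\le H$, and let $\pi$ maximize $\rho_q(v_n^\pi(s))$ to within $\epsilon'$. Let $r_i$ be its expected reward over the first $L$ steps in model $i$. For a nonempty set $\Lambda$, put $\delta=\delta(\pi,\Lambda)$ and $\nu=q(\Theta\setminus\Lambda)$. Then every $i\in\Lambda$ satisfies*
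$$\min\Big\{\frac{r_i}L,\,g_i\Big\}\ge\rho_q(g)-\frac{3D+\epsilon'}L-(\Gamma+L)\Big(\frac3n+\frac\delta L\Big)-\frac{(n+D)\nu}{\kappa L}.$$

*Proof.* Let $b$ be least favorable, so that $b(\Theta\setminus\Lambda)\le\nu/\kappa$. Put $m=n-L$ and $\bar g=\langle b,g\rangle\ge\rho_q(g)$.

*Step 1: the value of $L$ extra steps.* Take a deterministic optimal policy for $V_m(b,s)$. Let $j=\lfloor m/L\rfloor$, which is at least $n/(3L)$ because $n\ge2L$. Under $b$, the first $j$ blocks of this policy earn at least
$$V_m(b,s)-L\ge jL\bar g-\Gamma-L.$$

Extend the policy by $L$ steps as follows. Choose one of these $j$ blocks uniformly at random, and travel to the state where it began. Then rerun the policy from the history at which that block began.

In every model, a complete rerun has the same expected reward as the original block. The travel cuts off at most $D$ of this reward in expectation. Hence
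$$V_n(b,s)\ge V_m(b,s)+L\bar g-D-3L(\Gamma+L)/n.\tag{11}$$

*Step 2: the value of the continuation.* View $\pi$ as randomizing at each history. For a first block $z$ ending in state $s_z$, let $u_z\in\mathbb R^\Theta$ be the value vector of the remaining $m$ steps of $\pi$. Put
$$c_z(i)=mg_i+D-u_z(i),\qquad R=m\bar g-V_m(b,s)\le\Gamma.$$
By Lemma 6, $0\le c_z(i)\le m+D$, and
$$\langle b,c_z\rangle\ge m\bar g+D-V_m(b,s_z)\ge R.$$
Since $P_i(z)\ge Q(z)$ for $i\in\Lambda$,
$$\sum_z\sum_ib_iP_i(z)c_z(i)\ \ge\ \sum_zQ(z)\sum_{i\in\Lambda}b_ic_z(i)\ \ge\ (1-\delta)R-(m+D)\nu/\kappa .$$
Under $b$, the expected reward after the first block is $m\bar g+D$ minus the left side. Using $\delta R\le\delta\Gamma$, we obtain
$$\langle b,v_n^\pi(s)\rangle\le\langle b,r\rangle+V_m(b,s)+D+\delta\Gamma+(m+D)\nu/\kappa.\tag{12}$$

*Step 3: comparison.* Combining (9), (11) and (12) cancels $V_m(b,s)$ and gives
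$$\langle b,r\rangle\ge L\bar g-2D-\epsilon'-3L(\Gamma+L)/n-\delta\Gamma-(m+D)\nu/\kappa .$$
For $i\in\Lambda$, inequality (10) gives $\langle b,r\rangle\le r_i+L\delta+L\nu/\kappa$. Lemma 6 gives $Lg_i\ge r_i-D$. Substitute both and divide by $L$. ∎

### A.4 Proof of Theorem 1

Let $\mathcal T$ be the set of planning times $t\le T-2L$. Write $X_t=\rho_{p_t}(g)$, and let $r_t(\theta)$ be the expected reward of block $t$ given $\theta$, the past and the returned plan. Define
$$d_t=\mathbb E\big(X_t-\min\{r_t(\theta)/L,\ g_\theta\}\big)_+.$$

Apply Lemma 9 with $q=p_t$ and $\Lambda=\Lambda_t$ on the event $\theta\in\Lambda_t$. Because $p_t$ is the posterior,
$$\mathbb E\,p_t(\Theta\setminus\Lambda_t)=\mathbb P(\theta\notin\Lambda_t)\le T^{-2}.$$
Writing $\delta_t$ for the value of $\delta$ in block $t$, we get
$$d_t\le T^{-2}+\frac{3D+\epsilon_0}L+(\Gamma+L)\Big(\frac3{n_t}+\frac{\mathbb E\delta_t}L\Big)+\frac{T+D}{\kappa LT^2}.$$
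We also have $\frac LT\sum_{t\in\mathcal T}1/n_t\le1/H+(\log T)/T$. Together with Lemma 7, this yields
$$\frac LT\sum_{t\in\mathcal T}d_t\le C\eta.\tag{13}$$

*Choice of $Y$.* We may assume that $\eta$ is small, since (5) is otherwise trivial. As $L/T\le C\eta$, all planning times in $[0,\sqrt\eta\,T]$ then lie in $\mathcal T$. There are at least $\sqrt\eta\,T/L$ of them. By (13), one such time $t_0$ has $d_{t_0}\le C\sqrt\eta$. Set $Y=X_{t_0}$, so that $\mathbb E(Y-g_\theta)_+\le d_{t_0}$.

*Proof of (5).* For $t\ge t_0$, apply (2) under $p_t$ to the inequality $g\ge Y-(Y-g)_+$. This gives
$$X_t\ge Y-\mathbb E[(Y-g_\theta)_+\mid h_t]/\kappa.$$
Consequently, for $t\in\mathcal T$ with $t\ge t_0$,
$$\mathbb E\big(Y-r_t(\theta)/L\big)_+\le d_{t_0}/\kappa+d_t.$$
These blocks cover all but at most $\sqrt\eta\,T+2L$ steps. Given $\theta$, the realized block rewards minus $r_t(\theta)$ are martingale differences bounded by $L$, so their sum has $L^2$ norm at most $\sqrt{LT}$. Summing and using (13) gives $\mathbb E(Y-J/T)_+\le C\sqrt\eta$.

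*Proof of (6).* Pointwise,
$$g\ge Y+\epsilon\mathbf 1\{g>Y+\epsilon\}-(Y-g)_+.$$
Apply $\rho_{p_{t_0}}$, which takes the value $Y$ on the left side. By (2),
$$\epsilon\,\varphi\big(p_{t_0}(g>Y+\epsilon)\big)\le\mathbb E[(Y-g_\theta)_+\mid h_{t_0}]/\kappa .$$
For $0<u\le\alpha$ we have $\varphi(1-\alpha+u)>0$. Markov's inequality then gives
$$\mathbb E\big(\alpha-p_{t_0}(g\le Y+\epsilon)\big)_+\le u+\frac{C\sqrt\eta}{\epsilon\,\varphi(1-\alpha+u)}.$$
Let $\eta\to0$ and then $u\to0$. By Jensen's inequality, conditioning on $Y$ in place of $h_{t_0}$ can only decrease the left side.

*Regret.* Suppose $\rho(Z)\ge\lambda\mathbb EZ$ for $Z\ge0$. Apply $\rho_{p_t}$ and (2) to
$$g=X_t+(g-X_t)_+-(X_t-g)_+ .$$
Taking expectations gives $\mathbb E(g_\theta-X_t)_+\le d_t/(\kappa\lambda)$. The regret of block $t\in\mathcal T$ is thus at most $L\,d_t\,(1+1/(\kappa\lambda))$. Sum using (13), and add at most $2L$ for the remaining steps. ∎

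### A.5 Proof of Corollary 2

By (6), $\mathbb P(g_\theta\le Y+\epsilon/2)\ge\alpha-o(1)$. By (5), $\mathbb P(J/T<Y-\epsilon/2)\to0$. This proves (7).

For (8), inequality (6) gives, uniformly in $x\in[0,1]$,
$$\mathbb E(x-g_\theta)_+\ge\mathbb E\big[(x-Y)_+\mathbf 1\{g_\theta\le Y+\epsilon\}\big]-\epsilon\ge\alpha\,\mathbb E(x-Y)_+-\epsilon-o(1).$$
Since $\epsilon$ is arbitrary, Jensen's inequality and (5) give
$$\mathbb E\big(x-\mathbb E[J\mid\theta]/T\big)_+\le\mathbb E(x-Y)_++o(1)\le\mathbb E(x-g_\theta)_+/\alpha+o(1).$$
Substitute this into (1). For variables in $[0,1]$, the maximum there may be restricted to $x\in[0,1]$. ∎

## Appendix B: Details of the Examples

### B.1 Proof of Theorem 3

Let $y_{\min}$ be the least value of $Y$, and choose an integer $N>1/(\kappa y_{\min})$. The model is $\theta=(Y,G,W)$, where $W$ is uniform on $\{1,\dots,N\}$ and independent of $(Y,G)$. The arms are as follows.

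- Arm $0$ pays $Y$ and reveals $(Y,W)$.
- Arm $a\in\{1,\dots,N\}$ pays $G$ if $W=a$ and $G>Y$, and pays $0$ otherwise. It reveals only its payment.

Thus $g_\theta=G$.

*The first pull is arm $0$.* Let $b$ be least favorable at the first call, and let $\pi$ be a deterministic policy that starts with an arm $a\ge1$. Define a policy $\pi'$ that starts with arm $0$ and so learns $W$.

- If $W\ne a$, it continues as $\pi$ does after a payment of $0$. It then earns exactly $Y$ more than $\pi$.
- If $W=a$, it runs $\pi$ from the beginning and omits the last step. It then gains $Y$ and loses at most $1$.

Under $b$, the improvement is at least
$$y_{\min}-b(W=a)\ge y_{\min}-1/(\kappa N)>0.$$
By (9), an optimal plan gives $\pi$ no weight.

*Every later pull is arm $0$.* Suppose the agent has seen $(y,w)$ and nothing else. The model $i_0=(y,y,w)$ has posterior probability at least $\alpha(\rho)$. The value vector $v$ of any $n$-step plan satisfies $v\le v(i_0)+n\mathbf 1\{\theta\ne i_0\}$. Its risk value is therefore at most
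$$v(i_0)+n\varphi(1-\alpha(\rho))=v(i_0).$$
Always pulling arm $0$ has risk value $ny$, so an optimal plan has $v(i_0)\ge ny$.

All other arms pay $0$ in model $i_0$. An optimal plan therefore pulls only arm $0$ in that model. Arm $0$ has the same outcome in all remaining models, so the plan behaves identically in each of them, and the posterior never changes again. Hence $J=TY$.

If $Y$ is constant, take $N=1$. The second argument then applies from time $0$, for every $L$. ∎

### B.2 Proof of Theorem 4

**Lemma 10.** *If $\rho$ is not the expectation, there is $c\in(0,1]$ such that, under the uniform belief on nine models,*
$$\rho(v)\le(1-c)\,\mathbb Ev+c\min v\qquad\text{for all }v.$$

*Proof.* Choose $Z$ with $\rho(Z)\ne\mathbb EZ$. By (2), $\rho$ is Lipschitz in $L^1$. We may therefore perturb the probabilities of $Z$ and assume that it is defined on $N$ equally likely points, with $N$ a multiple of $9$.

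The envelope of the uniform belief $u$ on these points is convex and permutation invariant. It contains some $b\ne u$, and so $b_i>1/N$ for some $i$. Averaging $b$ over the permutations that fix $i$ gives $(1-c)u+ce_i$ with $c\in(0,1]$. By symmetry, this belief lies in the envelope for every $i$.

This proves the inequality on $N$ points. Restricting it to vectors that are constant on nine equal groups proves the lemma. ∎

*Proof of Theorem 4.* Choose an integer $k\ge4/c$. Consider a call with horizon $n\ge n_0$, made in a room before any door has been opened. The posterior is uniform. Define
$$b(\theta)=\begin{cases}(1-4/k)/9&\text{if the door of the current room is fast in }\theta,\\ (1+2/k)/9&\text{otherwise.}\end{cases}$$
Every entry is at least $(1-c)/9$, so Lemma 10 gives
$$\rho(v)\le\langle b,v\rangle\qquad\text{for all }v.\tag{14}$$
For $\mathrm{CVaR}_\alpha$ with $\alpha\le2/3$, inequality (14) already holds with $k=4$, because then $b\le1/6\le1/(9\alpha)$.

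*Part (a).* Call $n$ minus the return the *cost*. A deterministic policy follows the same path in all models until it opens a door. Its expected cost under $b$ is at least the walking distance to that door, plus $1$, plus the expected delay. The deadline does not weaken this bound, since $n\ge2L+1+K$. With $K=kL$, the bounds are as follows.

| First door opened | Distance | Probability that it is slow under $b$ | Lower bound on expected cost |
|---|---|---|---|
| Current room | $0$ | $\frac23+\frac4{3k}$ | $1+\frac{2K}3+\frac{4L}3$ |
| A room on the other side | $L$ | $\frac23$ | $1+\frac{2K}3+L$ |
| Another room on the same side | $2L$ | $\frac23-\frac2{3k}$ | $1+\frac{2K}3+\frac{4L}3$ |

A policy that opens no door has cost $n\ge n_0$, which exceeds all three bounds.

Put $c^*=1+2K/3+L$. Consider the plan that walks to a uniformly random room on the other side, opens its door and stays at the goal. Its expected cost is exactly $c^*$ in every model, so its risk value is $n-c^*$.

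By (14) and the table, a plan that immediately opens the current door with probability $x$ has risk value at most $n-c^*-xL/3$. Its suboptimality is thus at least $xL/3$. In particular, an exact plan has $x=0$.

The agent therefore enters a corridor. At the next call it is again in a room with the uniform posterior, and this repeats until fewer than $n_0$ steps remain. Hence $J\le n_0$.

*Part (b).* Raise every zero reward to $1-1/n_0$. Add actions that jump from any state to any state in one step with reward $0$. Then $D=1$ is a valid recovery constant, and $g_\theta=1$ still holds.

Measure cost in units of $1/n_0$. Each original step costs what it did before, and a jump costs $n_0=2L+1+K$. In every model, a run that contains a jump therefore costs at least as much as walking directly to any door and passing through it. So the table remains valid for policies that open a door before jumping. A policy that jumps first costs at least $n_0>c^*$.

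As before, an exact plan spends its first $L$ steps in a corridor. The agent thus loses $1/n_0$ on each of at least $T-n_0$ steps, and its regret is at least $T/n_0-1$. ∎
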